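\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\lin}{\mathsf{lin}}
\newcommand{\ri}{\mathsf{ri}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\kq}{\kappa_{\mathrm q}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{The best conditioned function relative to a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest classical condition number of a convex function is one, and a quadratic attains it. We ask how small the condition number of a function {\em relative to a polytope}, in the sense of Gutman and Pe\~na, can be made by choosing the function.

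Relative to a polytope of dimension $d$, every convex function has condition number at least $\lceil d/2\rceil$. This is exact for odd $d$. For $0/1$ polytopes with at least $n$ vertices, the best possible order is $d+\log^2 n$, up to a constant factor for quadratics and up to a power of $\log\log n$ for all convex functions. In particular, the diameter-to-facial-distance ratio of every $0/1$ polytope with $n$ vertices is at least $(\log_2 n)/\sqrt8$ in every Euclidean norm. Finally, quadratics can be far from optimal. We construct polytopes on which a piecewise quadratic function has relative condition number $O(d)$ while every quadratic has relative condition number $\Omega(d^2)$. No larger gap is possible.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ list the vertices of a polytope of dimension $d\ge1$, and let $f$ be a differentiable convex function. Gutman and Pe\~na~\cite{GP18,GP21} attached to the pair $(f,A)$ a smoothness constant $L_{f,A}$ and a strong convexity constant $\mu_{f,A}$. When $\R^n$ carries the $\ell_1$ norm, as it does throughout this paper, the ratio $L_{f,A}/\mu_{f,A}$ governs their convergence bound for the Frank-Wolfe algorithm with away steps. For a quadratic with Hessian $Q\succ0$ they proved that
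\begin{equation}\label{eq.quad}
\frac{L_{f,A}}{\mu_{f,A}}=\frac{\diam(Q^{1/2}A)^2}{\Phi(Q^{1/2}A)^2},
\end{equation}
where $\Phi$ is the facial distance of Pe\~na and Rodr\'iguez~\cite{PR19}.

This identity shows that a function can compensate for the shape of a polytope. We ask how far the compensation can go. Let $\kappa(A)$ be the infimum of $L_{f,A}/\mu_{f,A}$ over all convex functions, and let $\kq(A)$ be the infimum over quadratics. Both are affine invariants of the polytope. What forces $\kappa(A)$ to be large, and does it equal $\kq(A)$?

We find two obstructions to good conditioning. The first is the dimension: $\kappa(A)\ge\lceil d/2\rceil$ for every polytope (Theorem~\ref{thm.dim}). The second is the number of vertices. With logarithms in base two, every $0/1$ polytope satisfies
\[
\log n\le\sqrt{8\,\kq(A)}
\qquad\text{and}\qquad
\log n\le\tfrac92\sqrt{\kappa(A)}\,\log^3(8\kappa(A))
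\]
(Theorem~\ref{thm.01} and Theorem~\ref{thm.faces}). The cube has $\kappa(A)=\kq(A)=\log^2n$. Thus any $0/1$ polytope with $2^{\Omega(d)}$ vertices has $\kq(A)=\Omega(d^2)$ and $\kappa(A)\ge d^{2-o(1)}$. Neither a preconditioner nor a choice of objective makes it much better conditioned than the cube.

The two invariants can nonetheless be far apart. We show that $\kq(A)\le d\,\kappa(A)$, and that the factor $d$ is attained up to a constant, even when $\kappa(A)$ has its least possible order (Theorem~\ref{thm.gap}). In the example, $f$ has large curvature in different directions near different facets, which a constant Hessian cannot imitate.

The closest earlier result is due to Deza, Mart\'inez-Rubio, Pe\~na, and Wirth~\cite{DMPW26}. They settled a conjecture of Pe\~na and Wirth~\cite{PW26} by proving that the regular simplex uniquely maximizes the Euclidean ratio $\Phi/\diam$ in each dimension. Among simplices this goes back to Alexander~\cite{Al77}, as Lacoste-Julien and Jaggi~\cite{LJ15} observed when they proposed the squared diameter-to-pyramidal-width ratio as a condition number of a polytope. By~\eqref{eq.quad}, the result of~\cite{DMPW26} contains the quadratic case of Theorem~\ref{thm.dim}, with a slightly better bound in even dimension. What is new in Theorem~\ref{thm.dim} is the passage to all convex functions. For $0/1$ polytopes, Theorem~\ref{thm.01} improves the order of the bound in~\cite{DMPW26} whenever $\log n\gg\sqrt d$. Other work shows that particular lattice polytopes~\cite{DOPP24} and random polytopes~\cite{RS22} have exponentially small facial distance, whereas our bounds apply to every $0/1$ polytope. The proof of Theorem~\ref{thm.faces} adapts Razborov's polynomial approximation argument for set disjointness~\cite{Ra03}. The idea of locating disjointness among the slacks of a polytope comes from the study of extended formulations~\cite{FMPTW15}.

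Section~\ref{sec.main} defines the invariants and proves the four theorems. Section~\ref{sec.algos} explains what they say about convergence bounds for the Frank-Wolfe algorithm.

\section{Optimal condition number of a polytope}\label{sec.main}

Write $P=\conv(A)$, let $a_1,\dots,a_n$ be the columns of $A$, and let $\Delta_{n-1}\subseteq\R^n$ be the standard simplex. For a face $F$, let $\lin(F)$ be the linear space parallel to $\aff(F)$, and let $\ri(F)$ be the relative interior. For $u,v\in P$ and $x\in\Delta_{n-1}$ put
\begin{gather*}
Z(u)=\{z\in\Delta_{n-1}:Az=u\},\qquad
\dist(x,Z(u))=\min_{z\in Z(u)}\|x-z\|_1,\\
D_f(v,u)=f(v)-f(u)-\ip{\nabla f(u)}{v-u}.
\end{gather*}
The constants $L_{f,A}$ and $\mu_{f,A}$ are the supremum and the infimum of
\[
\frac{2D_f(Ax,u)}{\dist(x,Z(u))^2}
\qquad\text{over } u\in P,\ x\in\Delta_{n-1}\setminus Z(u).
\]
We call a differentiable convex function {\em admissible} if $0<\mu_{f,A}\le L_{f,A}<\infty$.

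Given a norm on $\lin(P)$, the facial distance $\Phi(A)$ is the least distance from a nonempty proper face to the convex hull of the vertices outside it. We use the following identity from~\cite[Proposition 1]{GP18} (see also~\cite{GP21}), valid in every norm:
\begin{equation}\label{eq.GP}
\Phi(A)=\min_{u\in P,\ x\in\Delta_{n-1}\setminus Z(u)}\frac{2\|Ax-u\|}{\dist(x,Z(u))}.
\end{equation}
A norm is {\em Euclidean} if it comes from some inner product.

\subsection{Three affine invariants}

\begin{definition}
Define
\[
\kappa(A):=\inf_{f\text{ admissible}}\frac{L_{f,A}}{\mu_{f,A}},\quad
\kq(A):=\inf_{\text{Euclidean norms}}\frac{\diam(A)^2}{\Phi(A)^2},\quad
\lambda(A):=\inf_{\text{norms}}\frac{\diam(A)}{\Phi(A)}.
\]
\end{definition}

By~\eqref{eq.quad}, this definition of $\kq(A)$ agrees with the one in the introduction. We study all three invariants through one family of affine functions.

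\begin{definition}
A {\em cap} of $P$ is an affine function $\ell$ on $\aff(P)$ such that $\ell\ge0$ on $P$ and the polytope $P_\ell:=\conv\{a_i:\ell(a_i)\le1\}$ has the same dimension as $P$.
\end{definition}

Caps of a face are defined in the same way. For an affine function $\ell$ on $\aff(F)$, let $\|\ell\|_*$ be the dual norm of its linear part on $\lin(F)$. In the Euclidean case this is the length of the gradient $\nabla\ell\in\lin(F)$. Put $\osc(\ell)=\max_P\ell-\min_P\ell$. The next two propositions are proved in Section~\ref{sec.proofs}.

\begin{proposition}\label{prop.caps}
\begin{itemize}
\item[(a)] For $u\in P$ and $x\in\Delta_{n-1}$,
\[
\tfrac12\dist(x,Z(u))=\max\Big\{\sum_{i=1}^n x_i\min\{\ell(a_i),1\}-\ell(u):\ \ell\text{ affine},\ \ell\ge0\text{ on }P\Big\},
\]
and the maximum is attained at a cap.
\item[(b)] In every norm, $1/\Phi(A)=\max\{\|\ell\|_*:\ell\text{ a cap}\}$. Moreover, $\lambda(A)=\max\{\osc(\ell):\ell\text{ a cap}\}$, and the norm with unit ball $P-P$ attains $\lambda(A)$.
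\item[(c)] For every nonempty face $F$, some cap vanishes on $F$ and is at least $1$ at each vertex outside $F$.
\end{itemize}
\end{proposition}

Part (a) remains true if further points of $P$ are appended to $A$. It shows that doing so can only increase $L_{f,A}/\mu_{f,A}$. Hence listing only the vertices loses nothing.

The second proposition says that a well conditioned function provides a Euclidean norm at almost every point. That norm has to control only the caps associated with the point.

\begin{proposition}\label{prop.local}
Let $f$ be admissible. For almost every $v\in\ri(P)$ there is a Euclidean norm on $\lin(P)$ in which $\diam(A)\le1$ and
\[
\|\ell\|_*^2\le\frac{L_{f,A}}{\mu_{f,A}}\qquad\text{for every cap $\ell$ with }v\in P_\ell.
\]
\end{proposition}

\begin{corollary}\label{cor.chain}
$\lambda(A)^2\le\kappa(A)\le\kq(A)\le d\,\lambda(A)^2$.
\end{corollary}
\begin{proof}
Given a cap $\ell$, apply Proposition~\ref{prop.local} at a point of $P_\ell$. This gives $\osc(\ell)^2\le\|\ell\|_*^2\le L_{f,A}/\mu_{f,A}$, and so the first inequality. The second follows from~\eqref{eq.quad}. By John's theorem~\cite{Jo48}, the norm with unit ball $P-P$ is within a factor $\sqrt d$ of a Euclidean norm. In that Euclidean norm $\diam(A)/\Phi(A)\le\sqrt d\,\lambda(A)$.
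\end{proof}

\begin{example}\label{ex.basic}
(a) The caps of a simplex are the affine functions with values in $[0,1]$ on it, so $\lambda(A)=1$. On the regular simplex with unit edges, the cap with vertex values $b_0,\dots,b_d$ of mean $\bar b$ has $\|\ell\|_*^2=2\sum_i(b_i-\bar b)^2$. Thus $\kq(A)\le(d+1)/2$.

(b) A nonnegative affine function on $[0,1]^d$ has the form $c_0+\sum_ic_i|u_i-y_i|$, where $y$ is a vertex and all $c_i\ge0$. If it is a cap, then for each $i$ it is at most $1$ at a vertex with $u_i\ne y_i$. Hence $c_0,\dots,c_d\le1$, and the standard norm gives $\kq(A)\le d^2$. Since $\sum_iu_i$ is a cap, $\lambda(A)^2=\kappa(A)=\kq(A)=d^2$.
\end{example}

We will build caps of large norm by extending them from face to face. Fix a Euclidean norm and faces $F\subset F'$. If $\ell^+$ and $\ell^-$ extend $\ell$ from $\aff(F)$ to $\aff(F')$, then $\nabla\ell^\pm=\nabla\ell+w^\pm$ with $w^\pm\perp\lin(F)$. One of $w^\pm$ has length at least $\frac12\|w^+-w^-\|$. Therefore
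\begin{equation}\label{eq.extend}
\max\{\|\ell^+\|_*^2,\|\ell^-\|_*^2\}\ge\|\ell\|_*^2+\tfrac14\|\ell^+-\ell^-\|_*^2.
\end{equation}

\subsection{Dependence on the dimension}

\begin{theorem}\label{thm.dim}
Every polytope of dimension $d$ satisfies $\kappa(A)\ge\lceil d/2\rceil$.
\end{theorem}

By Example~\ref{ex.basic}(a), the least relative condition number in odd dimension $d$ is exactly $(d+1)/2$. In even dimension the theorem determines it to within $1/2$. We do not know whether the simplex is exactly optimal in that case.

\begin{proof}
The norm in Proposition~\ref{prop.local} depends on $v$, so we must choose $v$ before we choose a cap. Take faces $F_0\subset F_1\subset\dots\subset F_d=P$ with $\dim F_j=j$. Let $G_0=F_0$, and let $G_j$ be the set of vertices in $F_j\setminus F_{j-1}$.

We claim that for each $j$ the simplices $\conv\{g_0,\dots,g_j\}$ with $g_i\in G_i$ have a common relative interior point. This is clear for $j=0$. Suppose $v'$ is such a point for $j-1$. Each of the $j$-dimensional simplices contains all points of $\aff(F_j)$ that are sufficiently close to $v'$ and lie on the same side of $\aff(F_{j-1})$ as $F_j$. There are finitely many simplices, so the claim holds for $j$.

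Let $f$ be admissible. By the claim, Proposition~\ref{prop.local} applies at some point $v$ that lies in all of the $d$-dimensional simplices. Fix the resulting norm. Any affine function $\ell$ with
\begin{equation}\label{eq.flag}
\min_{G_j}\ell\in\{0,1\},\qquad j=0,\dots,d,
\end{equation}
is a cap with $v\in P_\ell$. It remains to find one with $\|\ell\|_*^2\ge\lceil d/2\rceil$.

The extensions of an affine function from $\aff(F_{j-1})$ to $\aff(F_j)$ form a line. Its direction vanishes on $F_{j-1}$ and is positive on $G_j$. Hence the minimum of the extension over $G_j$ can be prescribed arbitrarily.

Start with the function that takes the values $0$ and $1$ at the ends of the edge $F_1$. Its norm is at least $1$ because $\diam(A)\le1$. Suppose $\ell$ has been defined on $\aff(F_j)$, where $j\le d-2$. Extend it to $\aff(F_{j+2})$ in two ways, so that the minima over $(G_{j+1},G_{j+2})$ are $(0,1)$ for $\ell^+$ and $(1,0)$ for $\ell^-$. Choose $g\in G_{j+1}$ with $\ell^+(g)=0$ and $g'\in G_{j+2}$ with $\ell^-(g')=0$. Then
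\[
(\ell^+-\ell^-)(g)\le-1,\qquad(\ell^+-\ell^-)(g')\ge1,\qquad\|g-g'\|\le1.
\]
Thus $\|\ell^+-\ell^-\|_*\ge2$. By~\eqref{eq.extend}, one of the two extensions raises the squared norm by at least $1$.

Repeat this step $\lfloor(d-1)/2\rfloor$ times. If one dimension remains, extend once more subject to~\eqref{eq.flag}, which cannot decrease the norm. The result satisfies $\|\ell\|_*^2\ge1+\lfloor(d-1)/2\rfloor=\lceil d/2\rceil$.
\end{proof}

\subsection{Dependence on the number of vertices}

A $0/1$ polytope is one whose vertices lie in $\{0,1\}^m$. The norm in the next theorem need not have any relation to the coordinate axes.

\begin{theorem}\label{thm.01}
Let $P$ be a $0/1$ polytope with $n$ vertices. In every Euclidean norm,
\[
\frac{\diam(A)}{\Phi(A)}\ge\frac{\log n}{\sqrt8}.
\]
Equivalently, $\kq(A)\ge\frac18\log^2n$.
\end{theorem}

A simplex has $\lambda(A)=1$, so a version for arbitrary norms must lose a factor of at least $\log(d+1)$. The next theorem loses only logarithmic factors. Say that a family of faces {\em distinguishes the vertices} if no two vertices lie in exactly the same members of the family. The facets always form such a family.

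\begin{theorem}\label{thm.faces}
If $N$ faces distinguish the vertices of $P$, then
\[
\sqrt{\kappa(A)}\ge\lambda(A)\ge\frac{2\log n}{9\,\log(N+1)\,\log^2(4d)}.
\]
If $P$ is a $0/1$ polytope, then one may take $N=d$, and
\[
\log n\le\tfrac92\sqrt{\kappa(A)}\,\log^3(8\kappa(A)).
\]
\end{theorem}

\begin{corollary}\label{cor.01}
Let $1\le k\le d$. Every $d$-dimensional $0/1$ polytope with at least $2^k$ vertices satisfies
\[
\kq(A)\ge\max\Big\{\frac d2,\frac{k^2}8\Big\},\qquad
\kappa(A)\ge\max\Big\{\frac d2,\frac{4k^2}{81\log^6(8k^2)}\Big\}.
\]
Some such polytope satisfies $\kappa(A)\le\kq(A)\le d+8k^2$.
\end{corollary}
\begin{proof}
The lower bounds follow from the three theorems. For the last of them, either $\kappa(A)>k^2$, or $\log(8\kappa(A))\le\log(8k^2)$ and Theorem~\ref{thm.faces} applies.

For the upper bound, use the cube when $k=d$. Otherwise let $P$ be the convex hull of $[0,1]^k\times\{0\}$ and $e_{k+1},\dots,e_d$. Let $\bar e$ be the mean of these last $d-k$ vertices. Measure distances in the standard norm after the affine embedding defined by
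\[
(y,0)\mapsto\Big(\frac{y-\frac12\1}{\sqrt k},\,0,\,0\Big),\qquad
e_i\mapsto(0,\,1,\,e_i-\bar e)\quad(i>k).
\]
The squared diameter is at most $9/4$. A cap $\ell$ has values $b_i\in[0,1]$ at $e_{k+1},\dots,e_d$, and it restricts to a cap of the cube. By Example~\ref{ex.basic}(b), its slopes on the cube have absolute values $c_i\le1$, and its value $\beta$ at the center of the cube lies in $[0,1+k/2]$. With $\bar b$ the mean of the $b_i$,
\[
\|\ell\|_*^2=k\sum_{i\le k}c_i^2+(\bar b-\beta)^2+\sum_{i>k}(b_i-\bar b)^2\le k^2+(1+k/2)^2+d/4.
\]
Multiplying by $9/4$ gives at most $d+8k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.01}]
For each face $F$ of positive dimension, choose a coordinate that is not constant on $F$. It splits the vertices of $F$ between two faces $F^0$ and $F^1$, on which it equals $0$ and $1$. Let $w(F)$ be the norm $\|\cdot\|_*$ of this coordinate as a function on $\aff(F)$. Each vertex $a$ determines a chain
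\[
P=F_0\supset F_1\supset\dots\supset F_T=\{a\},\qquad F_{t+1}\in\{F_t^0,F_t^1\}.
\]

\medskip\noindent
{\bf Step 1:} {\em Every such chain satisfies}
\begin{equation}\label{eq.chain}
\sum_{t<T}w(F_t)^2\le\frac4{\Phi(A)^2}.
\end{equation}
We build caps along the chain, starting from the zero function on $F_T$. Suppose $\ell$ is a cap of $F_{t+1}$. Let $\chi$ be the affine function on $\aff(F_t)$ that equals $0$ on $F_{t+1}$ and $1$ at the other vertices of $F_t$. It is the chosen coordinate or one minus that coordinate, so $\|\chi\|_*=w(F_t)$.

The extensions of $\ell$ to $\aff(F_t)$ that are nonnegative on $F_t$ form a polyhedron without lines. This polyhedron is nonempty, since a large multiple of $\chi$ can be added to any extension. Let $\ell^-$ be one of its extreme points. The vertices of $F_t\setminus F_{t+1}$ at which $\ell^-$ vanishes, together with $F_{t+1}$, affinely span $\aff(F_t)$. Otherwise $\ell^-$ could be perturbed in both directions by a nonzero affine function vanishing on all of them.

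It follows that $\ell^-$ and $\ell^+:=\ell^-+\chi$ are both caps of $F_t$. By~\eqref{eq.extend}, one of them has squared norm at least $\|\ell\|_*^2+w(F_t)^2/4$. We eventually obtain a cap of $P$ with squared norm at least $\frac14\sum_{t<T}w(F_t)^2$. Proposition~\ref{prop.caps}(b) now gives~\eqref{eq.chain}.

\medskip\noindent
{\bf Step 2:} {\em Averaging over chains.}
Let $a$ be a uniformly random vertex. Write $o(F)$ for the mean of the vertices of $F$. Let $\theta_t$ be the fraction of the vertices of $F_t$ that lie in $F_t^1$, and put $\delta_t=\|o(F_t^1)-o(F_t^0)\|$.

The sequence $o(F_t)$, kept constant after time $T$, is a martingale from $o(P)$ to $a$. Its increments are orthogonal. Hence, with $a'$ an independent copy of $a$,
\begin{equation}\label{eq.var}
\E\sum_{t<T}\theta_t(1-\theta_t)\delta_t^2=\E\|a-o(P)\|^2=\tfrac12\E\|a-a'\|^2\le\tfrac12\diam(A)^2.
\end{equation}
The chosen coordinate differs by $1$ between $o(F_t^0)$ and $o(F_t^1)$, so $\delta_t\,w(F_t)\ge1$.

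The chain rule for entropy gives $\log n=\E\sum_{t<T}h(\theta_t)$, where $h$ is the binary entropy function. We use the standard bound $h(\theta)\le2\sqrt{\theta(1-\theta)}$ (see~\cite{To01}). The Cauchy-Schwarz inequality, \eqref{eq.chain}, and~\eqref{eq.var} yield
\[
\log n\le2\,\E\sum_{t<T}\sqrt{\theta_t(1-\theta_t)}\;\delta_t\,w(F_t)
\le2\cdot\frac{\diam(A)}{\sqrt2}\cdot\frac2{\Phi(A)}.\qedhere
\]
\end{proof}

Step 2 needs the same inner product for all chains, which a non-quadratic function does not provide. Theorem~\ref{thm.faces} therefore needs a different argument. Call faces $F_1,\dots,F_k$ {\em independent} if for every $y\in\{0,1\}^k$ there is a vertex $a_y$ such that $a_y\in F_i$ exactly when $y_i=0$.

\begin{lemma}\label{lem.indep}
If $P$ has $k$ independent faces, then $k\le\frac92\lambda(A)\log^2(4d)$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda(A)$. As in Corollary~\ref{cor.chain}, fix a Euclidean norm with $\diam(A)/\Phi(A)\le\sqrt d\,\lambda$. For $x\in\{0,1\}^k$, let $\ell_x$ be the cap that Proposition~\ref{prop.caps}(c) assigns to the face $P\cap\bigcap_{x_i=1}F_i$. This face contains the vertex $a_0$ indexed by $y=0$. Therefore
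\[
\ell_x(a_y)=\ip{\nabla\ell_x}{a_y-a_0}.
\]
This number is $0$ if $x$ and $y$ have disjoint supports, and it lies in $[1,\lambda]$ otherwise.

For $\rho\in[-\frac12,\frac12]$, let $(X_i,Y_i)$, $i=1,\dots,k$, be independent pairs of bits with
\[
\Pr(X_i=1)=\Pr(Y_i=1)=\frac13,\qquad\Pr(X_i=Y_i=1)=\frac{1+2\rho}9.
\]
Put $g(\rho)=\E\,\ell_X(a_Y)$. This is a polynomial with $g(-\frac12)=0$, and on $[-\frac12,\frac12]$
\[
1-\Big(1-\frac{1+2\rho}9\Big)^k\le g(\rho)\le\lambda.
\]
In particular $g'(-\frac12)\ge2k/9$.

We next bound the coefficients of $g$. The functions $\phi_S(x)=\prod_{i\in S}\big((3x_i-1)/\sqrt2\big)$, for $S\subseteq\{1,\dots,k\}$, form an orthonormal basis for the common law of $X$ and $Y$. Furthermore, $\E\,\phi_S(X)\phi_{S'}(Y)$ equals $\rho^{|S|}$ if $S=S'$ and vanishes otherwise. Expand $\nabla\ell_x=\sum_Sp_S\phi_S(x)$ and $a_y-a_0=\sum_Sq_S\phi_S(y)$. Then $g(\rho)=\sum_S\rho^{|S|}\ip{p_S}{q_S}$. By Cauchy-Schwarz and Parseval's identity,
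\[
\sum_S|\ip{p_S}{q_S}|\le\big(\E\|\nabla\ell_X\|^2\;\E\|a_Y-a_0\|^2\big)^{1/2}\le\frac{\diam(A)}{\Phi(A)}\le\sqrt d\,\lambda.
\]

Let $r=\lceil\frac12\log d\rceil$, and write $g=g_0+g_1$, where $g_0$ collects the terms of degree at most $r$. Since $2^r\ge\sqrt d$, on $[-\frac12,\frac12]$ we have $|g_1|\le\lambda/2$ and $|g_1'|\le(r+1)\lambda$. Hence $|g_0-\lambda/2|\le\lambda$ there. Markov's inequality states that a polynomial of degree at most $r$, bounded in absolute value by $B$ on an interval of length one, has derivative bounded by $2r^2B$ on that interval. Thus
\[
\frac{2k}9\le g'(-\tfrac12)\le(2r^2+r+1)\lambda\le\lambda\log^2(4d).
\]
The last step uses $r\le\frac12\log(4d)$ and $\log(4d)\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.faces}]
Let $k$ be the largest number of independent faces in the given family. The vertices produce $n$ distinct membership patterns. The Sauer-Shelah lemma~\cite{Sa72,Sh72} therefore gives $n\le\sum_{i\le k}\binom Ni\le(N+1)^k$. Now apply Lemma~\ref{lem.indep} and Corollary~\ref{cor.chain}.

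If $P$ is a $0/1$ polytope, choose $d$ coordinates that determine the points of $\aff(P)$. The $d$ faces on which these coordinates vanish distinguish the vertices. Finally, $d+1\le4d\le8\kappa(A)$ by Theorem~\ref{thm.dim}.
\end{proof}

We do not know whether Theorem~\ref{thm.01} holds, with another constant, for all polytopes, or whether the factor $\log^6(8k^2)$ in Corollary~\ref{cor.01} can be removed.

\subsection{The advantage of non-quadratic functions}

\begin{theorem}\label{thm.gap}
Every polytope of dimension $d$ satisfies $\kq(A)\le d\,\kappa(A)\le2\kappa(A)^2$. Conversely, for every $d\ge21$ and $K\ge d$ there are a $d$-dimensional polytope with $(d+1)^2$ vertices and a piecewise quadratic convex function $f$ such that
\[
\frac{L_{f,A}}{\mu_{f,A}}\le3\cdot10^5\,K
\qquad\text{and}\qquad
\kq(A)\ge\frac{dK}4.
\]
\end{theorem}

The case $K=d$ shows that both inequalities in the first assertion are tight up to constants. We have not tried to optimize these constants.

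To obtain the polytope, we cut off each corner of a simplex and then crease each new facet slightly. Every crease demands large curvature in one direction, but only near its own facet. The cuts are tilted according to an orthogonal matrix, which makes it expensive for a single Hessian to meet all of these demands.

\begin{proof}
The first assertion follows from Corollary~\ref{cor.chain} and Theorem~\ref{thm.dim}. For the second, put $m=d+1$ and $\epsilon=K^{-1/2}$, and index the coordinates of $\R^m$ by the integers modulo $m$. The Hartley matrix
\[
W_{jk}=\cos(2\pi jk/m)+\sin(2\pi jk/m)
\]
satisfies $WW^{\mathsf T}=mI$ and $|W_{jk}|\le\sqrt2$. Its row $0$ has sum $m$, and its other rows have sum $0$. Define the linear forms
\[
r_j(u)=\sum_{k\ne j}(4+W_{jk})u_k-u_j,\qquad
r_j^s(u)=r_j(u)+\epsilon u_{j+s}\quad(s=1,2),
\]
and set
\begin{gather*}
P=\{u\in\Delta_{m-1}:r_j^s(u)\ge0\text{ for all }j,s\},\\
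f(u)=\frac m2\|u\|_2^2+\frac1{2\epsilon^2}\sum_j\big(\tfrac12-r_j(u)\big)_+^2.
\end{gather*}
The coefficients of $r_j$ and $r_j^s$ have absolute value at most $6$ and $7$ respectively. Also
\begin{equation}\label{eq.corner}
r_j(u)\ge2-3u_j\qquad\text{for }u\in\Delta_{m-1}.
\end{equation}
Thus $P$ contains a relative neighborhood of the center of the simplex and has dimension $d$.

\medskip\noindent
{\bf Step 1:} {\em The vertices.}
No $e_j$ lies in $P$, so each vertex $u$ of $P$ has $r_j^s(u)=0$ for some $j$ and $s$. By~\eqref{eq.corner}, this implies $u_j\ge2/3$ and $r_i(u)\ge1$ for all $i\ne j$. We say that $u$ has {\em type} $j$.

A vertex has $m-1$ linearly independent active inequalities. Hence either $u$ has just two nonzero coordinates, or it has three and $r_j^1(u)=r_j^2(u)=0$ with $u_{j+1}=u_{j+2}>0$. The vertices of type $j$ are therefore
\[
q_{jk}=\frac{e_k+(4+W_{jk})e_j}{5+W_{jk}}\quad(k\ne j),\qquad
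p_j=\frac{e_{j+1}+e_{j+2}+\nu_je_j}{2+\nu_j},
\]
where $\nu_j=8+W_{j,j+1}+W_{j,j+2}+\epsilon$. These formulas give three facts.
\begin{itemize}
\item[(i)] Every nonzero coordinate of a vertex is at least $1/15$.
\item[(ii)] At vertices of type $j$, the form $r_j^s$ takes values in $\{0\}\cup[\epsilon/7,\epsilon/3]$. At all other vertices it is at least $1$.
\item[(iii)] The vertices of type $j$ affinely span $\aff(P)$. Indeed, the $q_{jk}$ span the kernel of $r_j$, and $r_j(p_j)\ne0$.
\end{itemize}

\medskip\noindent
{\bf Step 2:} {\em The caps.}
View a cap $\ell$ as a linear form on $\R^m$. By Farkas' lemma,
\[
\ell(u)=\sum_k\alpha_ku_k+\sum_{i,s}\gamma_{is}r_i^s(u),\qquad\alpha_k,\gamma_{is}\ge0.
\]
A nonzero linear form cannot vanish at every vertex of $P_\ell$, and $\ell\le1$ at these vertices. So (i) and (ii) give $\alpha_k\le15$ and $\gamma_{is}\le7/\epsilon$. Pick one vertex of $P_\ell$ and let $j$ be its type. Then (ii) also gives $\sum_{i\ne j}\sum_s\gamma_{is}\le1$. Putting $\gamma=\gamma_{j1}+\gamma_{j2}$, we obtain
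\begin{equation}\label{eq.split}
\ell=\ell_0+\gamma r_j,\qquad0\le\gamma\le14/\epsilon.
\end{equation}
Here $\ell_0\ge0$ on $P$, and the coefficients of $\ell_0$ have absolute value at most $15+7+7=29$.

\medskip\noindent
{\bf Step 3:} {\em The condition number of $f$.}
Let $u\in P$, $x\in\Delta_{n-1}$, and $v=Ax$. By Proposition~\ref{prop.caps}(a), some cap satisfies
\[
\tfrac12\dist(x,Z(u))\le\min\{\ell(v),1\}-\ell(u).
\]
Write this cap as in~\eqref{eq.split}, and put $\psi=\big(\min\{r_j(v),\frac12\}-r_j(u)\big)_+$. We bound the right-hand side in three cases.
\begin{itemize}
\item If $\gamma\le2$, it is at most $\ell(v-u)\le41\|v-u\|_1$.
\item If $r_j(v)\le\frac12$, it is at most $\ell(v-u)\le29\|v-u\|_1+\gamma\psi$.
\item If $\gamma>2$ and $r_j(v)>\frac12$, it is at most $1-\gamma r_j(u)\le\gamma\psi$.
\end{itemize}
In every case,
\[
\tfrac12\dist(x,Z(u))\le41\sqrt m\,\|v-u\|_2+14\psi/\epsilon.
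\]
The convex function $t\mapsto\frac12(\frac12-t)_+^2$ has second derivative $1$ for $t<\frac12$. Consequently
\[
2D_f(v,u)\ge m\|v-u\|_2^2+\psi^2/\epsilon^2.
\]
Cauchy-Schwarz now gives $\dist(x,Z(u))^2\le4(41^2+14^2)\cdot2D_f(v,u)$. That is, $\mu_{f,A}\ge1/7508$.

By~\eqref{eq.corner}, $r_j(u)<\frac12$ forces $u_j>\frac12$. So at each point of $P$ at most one term of the sum over $j$ in $f$ is nonzero. Along a segment of $P$ with direction $h$, the second derivative of $f$ is thus at most $(m+36/\epsilon^2)\|h\|_1^2$ almost everywhere. The columns of $A$ lie in $\Delta_{m-1}$, so $\|v-u\|_1\le\dist(x,Z(u))$. Hence $L_{f,A}\le m+36K\le38K$, and $L_{f,A}/\mu_{f,A}\le3\cdot10^5K$.

\medskip\noindent
{\bf Step 4:} {\em Quadratics.}
Fix any Euclidean norm on $\lin(P)$. By (ii) and (iii), $3r_j^1/\epsilon$ is a cap. So the gradient $\xi_j\in\lin(P)$ of $r_j^1$ has length at most $\epsilon/(3\Phi(A))$. Put $h_k=e_k-e_0$. For $k\ne0$ we have $q_{k0}-q_{0k}=\theta h_k$ with $\theta\ge1/3$, so $\|h_k\|\le3\,\diam(A)$. Since $W$ has operator norm $\sqrt m$,
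\[
\sum_{j,k}W_{jk}\ip{\xi_j}{h_k}
\le\sqrt m\,\Big(\sum_j\|\xi_j\|^2\Big)^{1/2}\Big(\sum_k\|h_k\|^2\Big)^{1/2}
\le m^{3/2}\epsilon\,\frac{\diam(A)}{\Phi(A)}.
\]
On the other hand,
\[
\ip{\xi_j}{h_k}=r_j^1(e_k)-r_j^1(e_0)=W_{jk}+E_{jk}+\beta_j.
\]
Here $\beta_j=4-r_j^1(e_0)$, and the only nonzero entries of $E$ are $E_{jj}=-5-W_{jj}$ and $E_{j,j+1}=\epsilon$. In the weighted sum, the first term contributes $m^2$, the second at least $-11m$, and the third $m\beta_0=5m$. The total is at least $m^2/2$ because $m\ge22$. Therefore $\diam(A)^2/\Phi(A)^2\ge m/(4\epsilon^2)\ge dK/4$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop.caps} and Proposition~\ref{prop.local}}\label{sec.proofs}

\begin{proof}[Proof of Proposition~\ref{prop.caps}]
(a) For $x,z\in\Delta_{n-1}$ we have $\frac12\|x-z\|_1=\max_{y\in[0,1]^n}\ip y{x-z}$. Linear programming duality gives
\[
\max_{z\in Z(u)}\ip yz=\min\{\ell(u):\ell\text{ affine},\ \ell(a_i)\ge y_i\text{ for all }i\}.
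\]
By the minimax theorem,
\[
\tfrac12\dist(x,Z(u))=\max_{y,\ell}\{\ip yx-\ell(u):0\le y_i\le1,\ y_i\le\ell(a_i)\text{ for all }i\}.
\]
Maximizing over $y$ first gives the stated formula. The feasible region contains no line, so the maximum is attained at an extreme point $(y,\ell)$. If $\ell$ were not a cap, some nonzero affine function $g$ on $\aff(P)$ would vanish at every $a_i$ with $\ell(a_i)\le1$. Then $(y,\ell\pm tg)$ would be feasible for small $t>0$, a contradiction.

(b) By (a), for each $x$ and $u$ some cap satisfies $\frac12\dist(x,Z(u))\le\ell(Ax)-\ell(u)\le\|\ell\|_*\|Ax-u\|$. At a pair attaining~\eqref{eq.GP}, this gives a cap with $\|\ell\|_*\ge1/\Phi(A)$.

Conversely, let $\ell$ be any cap, with linear part $\ell'$. Take $v\in P_\ell\cap\ri(P)$, and write $v=Ax$ with $x$ supported on the vertices where $\ell\le1$. For $h\in\lin(P)$ and small $t>0$, part (a) gives
\begin{equation}\label{eq.caplower}
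\tfrac12\dist(x,Z(v-th))\ge t\,\ell'(h).
\end{equation}
Together with~\eqref{eq.GP}, this shows that $\|\ell\|_*\le1/\Phi(A)$.

Finally, $\osc(\ell)\le\diam(A)\|\ell\|_*$ in every norm. For the norm with unit ball $P-P$, equality holds for all $\ell$. This proves the statements about $\lambda(A)$.

(c) The affine functions that vanish on $F$ and are at least $1$ at the other vertices form a nonempty polyhedron without lines. Each of its extreme points is a cap, by the perturbation argument in (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.local}]
Restrict $f$ to $\aff(P)$. By Alexandrov's theorem~\cite[Theorem 13.51]{RW98}, its gradient is differentiable at almost every $v\in\ri(P)$. Let $H$ be the Hessian at such a point, viewed as a quadratic form on $\lin(P)$. Both $D_f(v+th,v)$ and $D_f(v,v-th)$ equal $\frac12t^2H(h)+o(t^2)$.

Since $v\in\ri(P)$, some $z\in Z(v)$ has all entries positive. For small $t>0$, the point $x=z+t(e_i-e_j)$ lies in $\Delta_{n-1}$ and satisfies $\dist(x,Z(v))\le2t$. The definition of $L_{f,A}$ therefore gives
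\[
H(a_i-a_j)\le4L_{f,A}.
\]
If $\ell$ is a cap with $v\in P_\ell$, then~\eqref{eq.caplower}, applied to $\pm h$, and the definition of $\mu_{f,A}$ give
\[
H(h)\ge4\mu_{f,A}\,\ell'(h)^2\qquad\text{for all }h\in\lin(P).
\]
This applies to every affine function with values in $[0,1]$ on $P$, so $H$ is positive definite. The norm $\|h\|=\sqrt{H(h)/(4L_{f,A})}$ has the required properties.
\end{proof}

\section{Consequences for linear convergence bounds}\label{sec.algos}

The convergence bound in~\cite{GP18} uses a refinement of $\mu_{f,A}$. Let $f^\star=\min_Pf$, let $Z^\star=\{z\in\Delta_{n-1}:f(Az)=f^\star\}$, and put
\[
\mu^\star_{f,A}=\inf_{x\in\Delta_{n-1}\setminus Z^\star}\frac{2(f(Ax)-f^\star)}{\dist(x,Z^\star)^2}.
\]
By~\cite[Proposition 3]{GP18}, the Frank-Wolfe algorithm with away steps, started at a vertex and using the step sizes given there, reduces the optimality gap to a fraction $\delta$ of its initial value in $O\big((1+L_{f,A}/\mu^\star_{f,A})\log(1/\delta)\big)$ iterations. The earlier bound in~\cite{LJ15} instead involves the product of a classical condition number and a squared aspect ratio of the polytope. The next proposition relates these two kinds of bound to $\kappa(A)$ and $\kq(A)$.

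\begin{proposition}\label{prop.rates}
\begin{itemize}
\item[(a)] If $f$ is admissible and $f_b=f+\ip b\cdot$, then
\[
\sup_{b\in\R^m}\frac{L_{f_b,A}}{\mu^\star_{f_b,A}}=\frac{L_{f,A}}{\mu_{f,A}}\ge\kappa(A).
\]
\item[(b)] If $f$ is $L_f$-smooth and $\mu_f$-strongly convex on $P$ in some norm, with $\mu_f>0$, then in that norm
\[
\frac{L_f}{\mu_f}\cdot\frac{\diam(A)^2}{\Phi(A)^2}\ge\kq(A).
\]
The infimum of the left-hand side over all functions and norms equals $\kq(A)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Adding a linear term does not change $D_f$. An admissible function is strictly convex on $P$, so $f_b$ has a unique minimizer $u$ there, and $Z^\star=Z(u)$. Optimality of $u$ gives $f_b(Ax)-f_b(u)\ge D_f(Ax,u)$. Hence $\mu^\star_{f_b,A}\ge\mu_{f,A}$. For any given $u\in P$, the choice $b=-\nabla f(u)$ makes $u$ the minimizer and gives $f_b(Ax)-f_b(u)=D_f(Ax,u)$. Thus $\inf_b\mu^\star_{f_b,A}=\mu_{f,A}$.

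(b) Take a point of $\ri(P)$ at which $f$ has a Hessian $H$ along $\lin(P)$. Then $\mu_f\|h\|^2\le H(h)\le L_f\|h\|^2$. In the Euclidean norm $\sqrt H$, the squared diameter is at most $L_f\,\diam(A)^2$ and the squared facial distance is at least $\mu_f\,\Phi(A)^2$. This proves the inequality. For the last statement, take $f$ to be half the square of a Euclidean norm.
\end{proof}

By part (a), on a $0/1$ polytope with $2^{\Omega(d)}$ vertices, every admissible function has a linear perturbation for which the refined ratio $L_{f_b,A}/\mu^\star_{f_b,A}$ is at least $d^{2-o(1)}$. This limits what the convergence bound can certify. It is not a lower bound on the running time of the algorithm.

In the other direction, take the polytope and the function of Theorem~\ref{thm.gap} with $K=d$. For every $b$, the algorithm minimizes $f_b$ to relative accuracy $\delta$ in $O(d\log(1/\delta))$ iterations. By part (b), the product bound on this polytope is at least $d^2/4$ for every function and every norm.

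\end{document}
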